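\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\sX}{\mathscr{X}}

\title{\bf Exact convergence rate of the moment-SOS hierarchy for exit problems of stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion, Junca and Velasco proved that the moment sum of squares (moment-SOS) bounds on exit functionals of a polynomial elliptic diffusion in a smooth semialgebraic domain converge. The rates obtained since are polynomial, or superpolynomial for a variant of the hierarchy on the ball. We prove that the convergence is geometric, under a condition on the description of the boundary that can always be met by adding redundant constraints. For generic boundaries we determine the ratio exactly: it is that of best uniform polynomial approximation of the value function. The same holds for all moments of the exit time. For Brownian motion in the planar quartic ball, the error on the mean squared exit distance at degree $r$ is $2^{-3r/4+o(r)}$.
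\end{abstract}

\section{Introduction}

This paper is about the accuracy of the bounds that semidefinite programming provides on exit functionals of a stochastic differential equation (SDE). These bounds come from the moment-SOS hierarchy and are indexed by a degree $r$. We want to know the {\it exact rate} at which they approach the value of the functional.

Moment bounds for exit problems go back to \cite{hrs01,lp04}. Henrion, Junca and Velasco \cite{hjv21} treated elliptic diffusions in smooth bounded domains. They showed that the linear formulation on occupation measures has no relaxation gap and that the bounds converge, without giving a rate.

A rate $O(r^{-c})$, with an exponent $c>0$ that deteriorates with the dimension, was obtained by Schlosser, Tacchi and Lazarev \cite{stl24}. The best result known to us is due to Schlosser and Tacchi \cite{st24}. It gives $O(r^{-s})$ for every $s$ when the domain is the unit ball and the certificates on the sphere are replaced by trigonometric ones. We know of no lower bound on the error.

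For static polynomial optimization, the worst-case rates have recently been determined \cite{b26,zg26}. They are polynomial, and exponential rates need additional assumptions \cite{br23}. These results concern objectives of fixed degree, whereas here the degree of the polynomial to be certified grows as fast as $r$.

We prove the following:
\begin{itemize}
\item the errors decay {\it geometrically} on every smooth basic semialgebraic domain, provided the boundary is described by an equation or by constraints closed under products (Theorem~\ref{geo});
\item if the complex hypersurface defined by the boundary equation is nonsingular, the error $e_r$ of either bound satisfies $\limsup e_r^{1/r}=1/\rho^*$, where $\rho^*$ measures how far the value function continues holomorphically; no description of the domain does better (Theorem~\ref{exact});
\item both statements extend to the moments of the exit time (Theorem~\ref{moments}), a problem raised in the conclusion of \cite{hjv21}.
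\end{itemize}
The number $1/\rho^*$ is also the ratio of best uniform polynomial approximation of the value function. On the exponential scale, SOS certification therefore costs nothing.

As in \cite{hjv21,stl24}, we correct a polynomial approximation of the value function with a strict subsolution. As in \cite{st24}, we use the fact that only small residuals then have to be certified. The main new tool is Lemma~\ref{key}, which certifies a residual of degree $d$ in degree $d+O(1)$ with an arbitrarily small exponential loss.

Sections \ref{sec:exit} and \ref{sec:sdp} set up the problem and its relaxations. The three theorems are proved in Sections \ref{sec:geo}, \ref{sec:exact} and \ref{sec:moments}. Rates are computed for two examples in Section \ref{sec:ex}, and Section \ref{sec:conclusion} says what remains open.

\section{Exit time problem}\label{sec:exit}

Let $\sX\subset\R^n$ be a bounded connected open semialgebraic set with $C^\infty$ boundary, and let $K$ be its closure. Consider
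\[
d\X=\mathbf b(\X)dt+\mathbf B(\X)d\W,\qquad \X(0)=x\in\sX,
\]
up to the first hitting time $\tau_x$ of $\partial\sX$. The entries of $\mathbf b$ and $\mathbf B$ are polynomials, and $\mathbf A=(a_{ij}):=\frac12\mathbf B\mathbf B^\top$ is positive definite on $K$. Given a polynomial $g$ and a probability measure $\xi$ on $\sX$, the quantity of interest is
\[
v^*_\xi:=\langle v^*,\xi\rangle=\int v^*d\xi,\qquad v^*(x):=E[g(\X(\tau_x))].
\]
With $L:=-\sum a_{ij}\partial_i\partial_j-\sum b_i\partial_i$, the value function solves $Lv^*=0$ in $\sX$ and $v^*=g$ on $\partial\sX$.

Semialgebraic $C^\infty$ functions, called Nash functions, are analytic \cite[Section 8.1]{bcr98}. Hence $\partial\sX$ is an analytic hypersurface. By the theorem of Morrey and Nirenberg \cite{mn57}, the solution of a linear elliptic Dirichlet problem with analytic coefficients, boundary and data is analytic up to and across the boundary. So $v^*$ extends holomorphically to a neighborhood of $K$ in $\C^n$.

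To measure this neighborhood we need some notation. Write $\|\cdot\|_Z$ for the supremum norm on a set $Z$, and $Z_\delta$ for the open {\it complex} $\delta$-neighborhood of $Z$. For a nonempty compact $Z\subset\R^n$, Siciak's extremal function is
\[
\Phi_Z(z):=\sup\{|p(z)|^{1/\deg p}: p\in\C[z],\ \deg p\ge1,\ \|p\|_Z\le1\},\qquad z\in\C^n.
\]
For $R>1$, its sublevel set is the compact set
\begin{equation}\label{level}
Z(R):=\{z\in\C^n:|p(z)|\le R^{\deg p}\|p\|_Z\ \text{ for all }p\in\C[z]\}.
\end{equation}
Real compact sets are polynomially convex, so $Z(R)$ decreases to $Z$ as $R\downarrow1$. The function $\Phi_K$ is continuous \cite{p84}, so $\Omega_R:=\{\Phi_K<R\}$ is open. For $K=[-1,1]$ it is the interior of the ellipse with foci $\pm1$ and semi-axes $(R\pm R^{-1})/2$.

For $f$ real analytic near $K$, define
\[
\rho(f):=\sup\{R>1: f|_K\text{ extends holomorphically to }\Omega_R\}\in(1,\infty],
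\]
and set $\rho^*:=\rho(v^*)$. Let $P_d$ be the space of real polynomials of degree at most $d$, and $D_d(f):=\min_{p\in P_d}\|f-p\|_K$. The Bernstein--Walsh--Siciak theorem \cite{s81} states that
\begin{equation}\label{bws}
\limsup_{d\to\infty}D_d(f)^{1/d}=1/\rho(f).
\end{equation}

\section{Semidefinite relaxations}\label{sec:sdp}

For a set described as $Z=\{p_1\ge0,\dots,p_s\ge0\}$, let $Q(Z)_r$ be the cone of polynomials $\sigma_0+\sum\sigma_jp_j$, where the $\sigma_j$ are SOS and each term has degree at most $r$. Let $Q(Z):=\bigcup_rQ(Z)_r$. An equation $h=0$ stands for the two constraints $\pm h\ge0$. As in \cite{hjv21}, every description includes a ball constraint $a^2-|z|^2\ge0$. Putinar's theorem \cite{p93} then says that every polynomial strictly positive on $Z$ lies in $Q(Z)$.

We assume that $K$ is described in this way, and that $\partial\sX$ is the union of nonempty sets $\Gamma_1,\dots,\Gamma_m$ described in this way. The relaxation degree $r$ is always even, and $V_r:=\{v\in P_r:Lv\in P_r\}$.

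The moment bounds $p_r^{\min}$ and $p_r^{\max}$ of \cite{hjv21} are the infimum and supremum of $\sum_{i=1}^m\ell_i(g)$. The unknowns are linear functionals $\ell_0,\dots,\ell_m$ on $P_r$ such that $\ell_0\ge0$ on $Q(K)_r$, $\ell_i\ge0$ on $Q(\Gamma_i)_r$, and
\[
\ell_0(Lv)+\sum_{i=1}^m\ell_i(v)=\langle v,\xi\rangle\qquad\text{for all }v\in V_r.
\]
The dual SOS problems\footnote{In \cite{hjv21} the boundary constraint is written with the sum of the cones $Q(\Gamma_i)_r$. Duality gives one constraint for each $i$, which is the form used here. The two agree when $m=1$.} are
\begin{align*}
d_r^{\min}&:=\sup\{\langle v,\xi\rangle: v\in V_r,\ -Lv\in Q(K)_r,\ g-v\in Q(\Gamma_i)_r\ \forall i\},\\
d_r^{\max}&:=\inf\{\langle v,\xi\rangle: v\in V_r,\ Lv\in Q(K)_r,\ v-g\in Q(\Gamma_i)_r\ \forall i\}.
\end{align*}
We measure residuals by their best certified bound
\[
[p]_{Z,r}:=\inf\{c\ge0: c+p\in Q(Z)_r,\ c-p\in Q(Z)_r\}\in[0,\infty].
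\]
This quantity is sublinear in $p$ and nonincreasing in $r$.

\begin{lemma}\label{basic}
For all large $r$ we have $d_r^{\min}=p_r^{\min}\le v^*_\xi\le p_r^{\max}=d_r^{\max}$. Moreover, there is $C_0$, independent of $r$ and $\xi$, such that every real polynomial $v$ satisfies
\begin{equation}\label{gap}
d_r^{\max}-d_r^{\min}\le C_0\max\big\{[Lv]_{K,r},\ [v-g]_{\Gamma_1,r},\dots,[v-g]_{\Gamma_m,r}\big\}.
\end{equation}
\end{lemma}

{\bf Proof:}
For large $\lambda$ we have $L(-e^{\lambda z_1})=(a_{11}\lambda^2+b_1\lambda)e^{\lambda z_1}>0$ on $K$. Truncating the exponential series, scaling and adding a constant gives a polynomial $w$ with $Lw>1$ and $w>1$ on $K$. For large $r$, Putinar's theorem gives $Lw-1\in Q(K)_r$ and $w-1\in Q(\Gamma_i)_r$.

If $\eta$ exceeds the maximum in \eqref{gap}, then $v-\eta w$ is feasible for $d_r^{\min}$, because
\begin{align*}
-L(v-\eta w)&=\eta(Lw-1)+(\eta-Lv),\\
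g-(v-\eta w)&=\eta(w-1)+(\eta+g-v).
\end{align*}
Likewise $v+\eta w$ is feasible for $d_r^{\max}$. This proves \eqref{gap} with $C_0=2\|w\|_K$.

The maximum principle gives $d_r^{\min}\le v_\xi^*\le d_r^{\max}$. The ball constraint gives $a^{2|\beta|}-z^{2\beta}\in Q(Z)_{2|\beta|}$ by induction on $|\beta|$. Adding $(z^\beta\pm z^{\beta'})^2$ to two such polynomials shows that $[z^{\beta+\beta'}]_{Z,r}<\infty$ for $|\beta|,|\beta'|\le r/2$. Thus $1$ is an interior point of $Q(Z)_r$ in $P_r$. Large multiples of $-w$ and $w$ are therefore strictly feasible for the two SOS problems, and Slater's criterion excludes a duality gap.
$\Box$

\medskip
From now on $e_r$ denotes either of the two errors $v^*_\xi-d_r^{\min}$ and $d_r^{\max}-v^*_\xi$. By Lemma~\ref{basic}, these are also the errors of the moment relaxations.

\section{Geometric convergence}\label{sec:geo}

We use the following condition on the description of the boundary.
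\begin{itemize}
\item[(A)] For each $i$ there are polynomials $p_1,\dots,p_s$ such that all products $\prod_{j\in J}p_j$ lie in $Q(\Gamma_i)$, and the real solutions of $p_1\ge0,\dots,p_s\ge0$ near $\Gamma_i$ lie on $\partial\sX$.
\end{itemize}
It holds, with $p_1=h$ and $p_2=-h$, if the description of $\Gamma_i$ contains an equation $h=0$ whose real solutions near $\Gamma_i$ lie on $\partial\sX$. This equation may be singular. Every description satisfies (A) once the products of its constraints are appended to it.

\begin{theorem}\label{geo}
Under {\rm(A)} there are $C,c>0$, independent of $\xi$, such that
\[
d_r^{\max}-d_r^{\min}\le Ce^{-cr}\qquad\text{for all large }r.
\]
\end{theorem}

The proof needs two lemmas. Both use the Oka--Cartan extension theorem \cite[Section 7.4]{h90}: holomorphic functions on a closed submanifold of an open polydisc $\mathbb D$ extend to $\mathbb D$. We apply it in the following form.
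\begin{itemize}
\item[(O)] If $q=(q_1,\dots,q_M)$ is a polynomial map whose components include a nonzero multiple of each coordinate, then every holomorphic function on $q^{-1}(\mathbb D)$ equals $F\circ q$ for some $F$ holomorphic on $\mathbb D$.
\end{itemize}
The first lemma is a version of Siciak's approximation theorem \cite{s81}. We include the classical proof because we need it for sets such as $\Gamma_i$, whose extremal function takes infinite values.

\begin{lemma}\label{approx}
Let $Z\subset\R^n$ be nonempty and compact, $R>1$, and $f$ holomorphic near $Z(R)$. There are $\delta>0$ and complex polynomials $f_d$ of degree at most $d$ such that $f_d\to f$ on $Z(R)$ and
\[
\|f-f_d\|_{Z_\delta}=o(R^{-d}).
\]
If $f$ is real at the real points near $Z$, this estimate is also achieved with $f_d\in P_d$.
\end{lemma}

{\bf Proof of Lemma \ref{approx}:}
Let $f$ be holomorphic on the open set $U\supset Z(R)$, and choose $a$ with $\|z_l/a\|_Z<1$ for all $l$. For each $z\notin Z(R)$ there is a nonconstant polynomial $p$ with $\|p\|_Z<1$ and $|p(z)|>R^{\deg p}$. Cover the compact set $\{\max_l|z_l|\le aR\}\setminus U$ by finitely many of these strict inequalities. Together with the $z_l/a$, we obtain polynomials $q_1,\dots,q_M$, of degrees $k=(k_1,\dots,k_M)$, such that
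\[
\|q_j\|_Z<1\ \ \forall j,\qquad \{z:|q_j(z)|\le R^{k_j}\ \forall j\}\subset U.
\]
By compactness the inclusion survives a small increase of $R$. Hence (O) gives $f=\sum_\alpha c_\alpha q^\alpha$ on this polyhedron, with $\sum|c_\alpha|R^{k\cdot\alpha}<\infty$.

Put $f_d:=\sum_{k\cdot\alpha\le d}c_\alpha q^\alpha$. Both claims follow, since $|q^\alpha|\le R^{k\cdot\alpha}$ on $Z(R)$, and $|q^\alpha|\le1$ on $Z_\delta$ for small $\delta$. In the real case $f(\bar z)=\overline{f(z)}$ on $Z_\delta$, so we may replace the coefficients of $f_d$ by their real parts.
$\Box$

\begin{lemma}\label{key}
Let $Z\ne\emptyset$ have any description containing a ball constraint. For every $\delta>0$ and $\theta>1$ there are $C$ and $N$ such that
\[
[p]_{Z,d+N}\le C\,\theta^d\,\|p\|_{Z_\delta}\qquad\text{for all }d\text{ and all }p\in P_d.
\]
\end{lemma}

It is standard to bound a polynomial within $Q(Z)$ by a weighted sum of its monomial coefficients, see e.g.\ \cite[Lemma 3.1]{zg26}. This sum can exceed $\|p\|_{Z_\delta}$ by a large exponential factor. We replace the monomials by products of finitely many polynomials adapted to $Z$, and we homogenize so that the degree does not increase. The statement is similar in spirit to Finski's comparison of submultiplicative norms with supremum norms \cite{f22}.

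\medskip
{\bf Proof of Lemma \ref{key}:}
{\it Step 1: homogenization.} In $\C^{n+1}$ let
\begin{align*}
T&:=\{t(1,z):|t|=1,\ z\in Z\},\\
H&:=\{y:|G(y)|\le\|G\|_T\text{ for all homogeneous polynomials }G\}.
\end{align*}
The set $T$ is invariant under multiplication by unimodular scalars. So by Cauchy's formula, each homogeneous part of a polynomial $G$ is bounded on $T$ by $\|G\|_T$. Consequently $\|G\|_H\le(d+1)\|G\|_T$ whenever $\deg G\le d$.

Choose $\epsilon>0$ so small that every $(y_0,y')\in T_\epsilon$ satisfies $0<|y_0|\le\theta$ and $y'/y_0\in Z_\delta$. Let $\tilde p(y):=y_0^dp(y'/y_0)$. Applying the last inequality to the translates $\tilde p(\cdot+u)$ with $|u|<\epsilon$, we get
\begin{equation}\label{hom}
\|\tilde p\|_{H_\epsilon}\le(d+1)\|\tilde p\|_{T_\epsilon}\le(d+1)\theta^d\|p\|_{Z_\delta}.
\end{equation}

{\it Step 2: expansion in products.} For each $y\notin H$ there is a nonconstant homogeneous $G$ with $\|G\|_T<1<|G(y)|$. The covering argument of Lemma~\ref{approx} therefore gives homogeneous polynomials $\tilde q_1,\dots,\tilde q_M$ of degrees $k_j\ge1$, including nonzero multiples of the coordinates, such that
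\[
\|\tilde q_j\|_T<1\ \ \forall j,\qquad \Pi:=\{y:|\tilde q_j(y)|<1\ \forall j\}\subset H_\epsilon.
\]
They do not depend on $p$ or $d$. Fix $\gamma,\gamma'$ with $\max_j\|\tilde q_j\|_T<\gamma<\gamma'<1$, and let $\mathbb D$ be the unit polydisc of $\C^M$.

By (O), the map $F\mapsto F\circ\tilde q$ is a continuous surjection between the Fr\'echet spaces of holomorphic functions on $\mathbb D$ and on $\Pi$. It is therefore open. So there is $C_1$, independent of $p$ and $d$, such that $\tilde p=F\circ\tilde q$ on $\Pi$ for some $F$ with $\|F\|_{\gamma'\mathbb D}\le C_1\|\tilde p\|_\Pi$. By Cauchy's estimates, the Taylor coefficients $c_\alpha$ of $F$ satisfy
\begin{equation}\label{coef}
\sum_\alpha|c_\alpha|\gamma^{|\alpha|}\le C_1(1-\gamma/\gamma')^{-M}\|\tilde p\|_\Pi.
\end{equation}
Compare the Taylor terms of degree $d$ at the origin in $\tilde p=\sum c_\alpha\tilde q^\alpha$, and then set $y_0=1$. With $q_j:=\gamma^{-1}\tilde q_j(1,\cdot)$, this gives the finite identity
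\begin{equation}\label{expand}
p=\sum_{k\cdot\alpha=d}c_\alpha\gamma^{|\alpha|}q^\alpha,\qquad \deg q_j\le k_j,\quad\|q_j\|_Z<1.
\end{equation}

{\it Step 3: certificates for the products.} The variable $z$ is now real, so the squared modulus of a complex polynomial is a sum of two real squares. By Putinar's theorem there is $N_0$ with $1-|q_j|^2\in Q(Z)_{N_0}$ for all $j$. The identity
\[
1-|q_{j_1}\cdots q_{j_s}|^2=\sum_{l=1}^s|q_{j_1}\cdots q_{j_{l-1}}|^2\,(1-|q_{j_l}|^2)
\]
shows that $1-|q^\beta|^2\in Q(Z)_{2k\cdot\beta+N_0}$ for all $\beta$.

If $k\cdot\alpha=d$, split $\alpha=\beta+\beta'$ with $k\cdot\beta$ and $k\cdot\beta'$ at most $d/2+\max_jk_j$. Put $N:=N_0+2\max_jk_j$. For every $\omega\in\C$ with $|\omega|=1$,
\[
2+2\,\mathrm{Re}(\omega q^\alpha)=\big|\omega q^\beta+\overline{q^{\beta'}}\big|^2+(1-|q^\beta|^2)+(1-|q^{\beta'}|^2)\in Q(Z)_{d+N}.
\]
Taking real parts in \eqref{expand} gives $[p]_{Z,d+N}\le\sum|c_\alpha|\gamma^{|\alpha|}$. By \eqref{hom} and \eqref{coef}, the lemma holds with an extra factor $d+1$. This factor can be absorbed, since $\theta>1$ was arbitrary.
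$\Box$

\medskip
{\bf Proof of Theorem \ref{geo}:}
Fix $1<R<\rho^*$. Lemma~\ref{approx} gives $v_d\in P_d$ and $\delta>0$ with
\begin{equation}\label{vd}
\|v^*-v_d\|_{K_\delta}=O(R^{-d}).
\end{equation}
By the identity theorem, $Lv^*=0$ on $K_\delta$. Cauchy's estimates then give $\|Lv_d\|_{K_{\delta/2}}=O(R^{-d})$. Since $\deg Lv_d\le d+O(1)$, Lemma~\ref{key} shows that for every $\theta>1$ there is $N$ with
\begin{equation}\label{interior}
[Lv_d]_{K,d+N}=O((\theta/R)^d).
\end{equation}

Now let $\Gamma$ be one of the $\Gamma_i$ and put $f:=v^*-g$. Let $U$ be a small open semialgebraic neighborhood of $\Gamma$ in $\R^n$. The signed distance $\phi$ to $\partial\sX$ is a Nash function on $U$ with nonzero gradient. As $f$ vanishes on $\partial\sX$, the quotient $f/\phi$ is analytic on $U$.

By (A), $\phi$ vanishes on $\{z\in U:p_1(z)\ge0,\dots,p_s(z)\ge0\}$. The Positivstellensatz for Nash functions \cite[Section 8.6]{bcr98} says that this is equivalent to an identity $\phi^{2k}+\sum_J\sigma_J\prod_{j\in J}p_j=0$, where $k\ge1$ and the $\sigma_J$ are finite sums of squares of Nash functions on $U$. Multiplying by $(f/\phi)^{2k}$ gives a finite sum
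\begin{equation}\label{nash}
f^{2k}+\sum_l\psi_l^2\,\pi_l=0,\qquad \pi_l\in Q(\Gamma),\quad \psi_l\text{ real analytic on }U.
\end{equation}
We truncate this analytic certificate, as is done for power series in \cite[Lemma 3.2]{zg26}. The $\psi_l$ are holomorphic near $\Gamma(R_1)$ for some $1<R_1\le R$. Let $\psi_{l,d}\in P_d$ be their approximants from Lemma~\ref{approx}. By \eqref{vd} and \eqref{nash}, the polynomial
\[
S_d:=(v_d-g)^{2k}+\sum_l\psi_{l,d}^2\,\pi_l
\]
is $O(R_1^{-d})$ on a fixed complex neighborhood of $\Gamma$. Its degree is at most $2kd+O(1)$.

Apply Lemma~\ref{key} with $\theta^{2k}<R_1$. We obtain $N$ and a geometrically decaying sequence $\eta_d>0$ with $\eta_d^{2k}-S_d\in Q(\Gamma)_{2kd+N}$. After enlarging $N$, the polynomial $t:=(v_d-g)/\eta_d$ thus satisfies $1-t^{2k}\in Q(\Gamma)_{2kd+N}$. In the identity
\[
2k(1\pm t)=(t^{2k}\pm2kt+2k-1)+(1-t^{2k}),
\]
the first bracket is a nonnegative univariate polynomial in $t$, hence an SOS. Therefore $[v_d-g]_{\Gamma,2kd+N}\le\eta_d$.

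Finally, take $\theta<R$ in \eqref{interior}, take the largest of the finitely many $k$ and $N$, and apply \eqref{gap} to $v_d$ with $d=\lfloor(r-N)/(2k)\rfloor$.
$\Box$

\section{Exact rate}\label{sec:exact}

The preceding proof loses a constant factor in the exponent only on the boundary. The next condition removes this loss.
\begin{itemize}
\item[(B)] The description of each $\Gamma_i$ contains an equation $h_i=0$ whose real solutions near $\Gamma_i$ lie on $\partial\sX$. The set $\Sigma_i:=\{z\in\C^n:h_i(z)=0,\ \nabla h_i(z)=0\}$ is disjoint from $\Gamma_i(R)$ for all $1<R<\rho^*$.
\end{itemize}
In particular, (B) holds if $\partial\sX$ is described by one equation $h=0$ with no complex singular point. This is the generic case, since a polynomial has only finitely many critical values.

\begin{theorem}\label{exact}
For every description of $K$ and $\partial\sX$, every initial law $\xi$, and each of the two errors, $\limsup_{r}e_r^{1/r}\ge1/\rho^*$. Under {\rm(B)},
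\[
\limsup_{r\to\infty}e_r^{1/r}=\frac1{\rho^*}=\limsup_{r\to\infty}D_r(v^*)^{1/r}.
\]
\end{theorem}

The upper bound rests on a division lemma, and the lower bound on a Harnack-type inequality.

\begin{lemma}\label{divide}
Let $h$ be a real polynomial vanishing on a nonempty compact set $\Gamma\subset\R^n$, with $\nabla h\ne0$ on $\Gamma(R)$. Let $f$ be holomorphic near $\Gamma(R)$ and vanish at the real zeros of $h$ near $\Gamma$. Then $f/h$ is holomorphic near $\Gamma(R)$.
\end{lemma}

{\bf Proof of Lemma \ref{divide}:}
Let $Y$ be the complex manifold of points in the domain of $f$ where $h=0$ and $\nabla h\ne0$. Since $\|h\|_\Gamma=0$, \eqref{level} gives $\Gamma(R)\subset Y$. Let $Y_0$ be the union of the components of $Y$ on which $f$ vanishes identically. It is open and closed in $Y$, and $f/h$ is holomorphic near each of its points. We must show that $\Gamma(R)\subset Y_0$.

Near a point of $\Gamma$, choose real analytic coordinates one of which is $h$. Then $f$ vanishes on the real points of a coordinate hyperplane, hence on its complex points. So $\Gamma\subset Y_0$.

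The sets $\Gamma(R)\cap Y_0$ and $\Gamma(R)\setminus Y_0$ are disjoint and compact. Let $\chi$ equal $0$ near the first and $1$ near the second. Lemma~\ref{approx} gives polynomials $\chi_d$ of degree at most $d$ with $\chi_d\to\chi$ on $\Gamma(R)$ and $\|\chi_d\|_\Gamma=o(R^{-d})$. By \eqref{level}, $\chi_d\to0$ on $\Gamma(R)$. Hence the second set is empty.
$\Box$

\begin{lemma}\label{harnack}
There are $C,\kappa>0$, depending only on $L$, $\sX$ and $\xi$, with the following property. If $u\in C^2(\sX)\cap C(K)$ satisfies $u\ge0$ and $Lu\ge0$ in $\sX$, then
\[
\|u\|_K\le Ck^\kappa\langle u,\xi\rangle+5D_k(u)\qquad\text{for all }k\ge1.
\]
\end{lemma}

{\bf Proof of Lemma \ref{harnack}:}
Write $B(y,s)$ for a closed real ball. The domain satisfies a uniform cone condition: there are $c,t_0\in(0,1]$ such that each $z\in K$ has a unit vector $\mathbf e$ with $B(z+t\mathbf e,3ct)\subset\sX$ for $0<t\le t_0$. Markov's inequality on the segments of these cones gives $\|\nabla q\|_K\le C_1k^2\|q\|_K$ for $q\in P_k$.

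Let $z$ maximize $u$ on $K$, and put $B_t:=B(z+t\mathbf e,ct)$ and $t_1:=\min\{t_0,1/(4C_1k^2)\}$. Let $q\in P_k$ be a best approximant of $u$. On $B_{t_1}$ we have $|q-q(z)|\le\frac12\|q\|_K\le\frac12(\|u\|_K+D_k(u))$. Therefore
\begin{equation}\label{peak}
\|u\|_K\le2\min_{B_{t_1}}u+5D_k(u).
\end{equation}

Next we propagate lower bounds. For $x\in K$, $y\in K$ and $\varrho:=|x-y|>0$,
\[
-L\varrho^{-\lambda}=\lambda\varrho^{-\lambda-2}\Big((\lambda+2)\frac{(x-y)^\top\mathbf A(x-y)}{\varrho^2}-\operatorname{tr}\mathbf A-\mathbf b\cdot(x-y)\Big).
\]
This is nonnegative for a fixed large $\lambda$. If $B(y,3s)\subset\sX$, compare $u$ with $((\varrho/s)^{-\lambda}-3^{-\lambda})\min_{B(y,s)}u$ on the annulus $s\le\varrho\le3s$. The maximum principle gives
\begin{equation}\label{double}
\min_{B(y,2s)}u\ge(2^{-\lambda}-3^{-\lambda})\min_{B(y,s)}u.
\end{equation}
For $t\le t'\le(1+c/2)t$ we have $B_{t'}\subset B(z+t\mathbf e,2ct)$. So $O(1+\log k)$ applications of \eqref{double} give $\min_{B_{t_1}}u\le C_2k^\kappa\min_{B_{t_0}}u$.

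Fix a compact set $K_0\subset\sX$ with $\xi(K_0)\ge1/2$ that contains every point of $\sX$ at distance at least $ct_0$ from $\partial\sX$. Since $\sX$ is connected, there is $s\in(0,ct_0]$ such that any two points of $K_0$ are joined by a chain of boundedly many points $y$, with steps at most $s$ and $B(y,3s)\subset\sX$. Applying \eqref{double} along such chains gives
\[
\min_{B_{t_0}}u\le C_3\min_{K_0}u\le2C_3\langle u,\xi\rangle.
\]
Together with \eqref{peak}, this proves the lemma.
$\Box$

\medskip
{\bf Proof of Theorem \ref{exact}:}
If $v$ is feasible for $d_r^{\min}$, then $u:=v^*-v$ satisfies $Lu\ge0$ and $u\ge0$. If $v$ is feasible for $d_r^{\max}$, the same holds for $u:=v-v^*$. In both cases $\|u\|_K\ge D_r(v^*)$ and $D_{2r}(u)=D_{2r}(v^*)$. Apply Lemma~\ref{harnack} with $k=2r$ and optimize over $v$ to get
\begin{equation}\label{lower}
D_r(v^*)\le C(2r)^\kappa e_r+5D_{2r}(v^*).
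\end{equation}
Since $D_r$ is monotone, \eqref{bws} also holds along even degrees. Hence $1/\rho^*\le\max\{\limsup e_r^{1/r},(1/\rho^*)^2\}$. As $\rho^*>1$, the first claim follows.

Now assume (B). Fix $1<R<\rho^*$ and $\theta>1$, and take $v_d$ as in \eqref{vd} and \eqref{interior}. Since $\Gamma_i(R)\subset K(R)$, Lemma~\ref{divide} shows that $(v^*-g)/h_i$ is holomorphic near $\Gamma_i(R)$. Let $q_d\in P_d$ be its approximants from Lemma~\ref{approx}. Then $v_d-g-h_iq_d$ has degree at most $d+O(1)$, and it is $O(R^{-d})$ on a fixed complex neighborhood of $\Gamma_i$.

Each monomial of degree at most $d$ is a difference of two squares of degree at most $d+1$. So $\pm h_iq_d\in Q(\Gamma_i)_{d+1+\deg h_i}$, and Lemma~\ref{key} gives
\[
[v_d-g]_{\Gamma_i,d+N}=O((\theta/R)^d)
\]
for some $N$. By \eqref{interior} and \eqref{gap} with $d=r-N$, we get $e_r=O((\theta/R)^r)$. Let $\theta\downarrow1$ and $R\uparrow\rho^*$.
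$\Box$

\begin{remark}
Nonreal singular points can be avoided by subdivision. Suppose that $h=0$ and $\nabla h\ne0$ on $\partial\sX$, and that $\rho^*<\infty$. If $\Gamma_i$ has diameter $\epsilon$, testing \eqref{level} with affine functions shows that $\Gamma_i(R)$ lies within distance $\sqrt nR\epsilon$ of $\Gamma_i$. So {\rm(B)} holds with $h_i=h$ once the boundary is cut into small enough pieces.
\end{remark}

\begin{remark}
Smoothness of the boundary cannot be dropped. Lemma~\ref{harnack} needs only the cone condition. Applied with $k=r$ to the difference of a feasible supersolution and a feasible subsolution, it gives $D_r(v^*)\le Cr^\kappa(d_r^{\max}-d_r^{\min})$. Take Brownian motion in $(-1,1)^2$ and $g=z_1^2$. If the gap were $O(r^{-\kappa-5})$, Markov's inequality would make the best approximants of degrees $2^j$ converge in $C^2(K)$. At a corner we would then have $\partial_1^2v^*=2$, $\partial_2^2v^*=0$ and $\Delta v^*=0$, which is impossible. So on the square the convergence is not even superpolynomial.
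\end{remark}

\section{Moments of the exit time}\label{sec:moments}

Fix $k\ge1$ and let $u_j(x):=E[\tau_x^j\,g(\X(\tau_x))]$ for $0\le j\le k$. The choice $g=1$ gives the moments of the exit time. Put $g_0:=g$, $g_j:=0$ for $j\ge1$, and $u_{-1}=v_{-1}:=0$. The Markov property and the identity $\tau^j=j\int_0^\tau(\tau-t)^{j-1}dt$ give Kac's classical recursion
\[
Lu_j=ju_{j-1}\ \text{ in }\sX,\qquad u_j=g_j\ \text{ on }\partial\sX.
\]
By induction, every $u_j$ is analytic near $K$.

Define $d_{k,r}^{\min}$ as the supremum of $\langle v_k,\xi\rangle$ over $v_0,\dots,v_k\in V_r$ such that
\[
jv_{j-1}-Lv_j\in Q(K)_r,\qquad g_j-v_j\in Q(\Gamma_i)_r\qquad\text{for all }i,j.
\]
Define $d_{k,r}^{\max}$ as the infimum with the signs in both constraints reversed. These are SOS counterparts of the moment equations of \cite{hrs01}. They need neither a time variable nor a finite horizon.

\begin{theorem}\label{moments}
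We have $d_{k,r}^{\min}\le\langle u_k,\xi\rangle\le d_{k,r}^{\max}$. Theorems~\ref{geo} and \ref{exact} hold for these bounds, with $v^*$ replaced by $u_k$ and $\rho^*$ replaced by $\rho(u_k)$.
\end{theorem}

{\bf Proof:}
Let $v_0,\dots,v_k$ be feasible for $d_{k,r}^{\min}$. By induction and the maximum principle, $L(u_j-v_j)\ge j(u_{j-1}-v_{j-1})\ge0$ and $u_j\ge v_j$. So the bound is valid, and Lemma~\ref{harnack} applied to $u_k-v_k$ gives \eqref{lower} for $u_k$. The case of $d_{k,r}^{\max}$ is symmetric.

Since $u_{j-1}=Lu_j/j$, we have $\rho(u_j)\ge\rho(u_k)$ for $j\le k$. For $1<R<\rho(u_k)$, take approximants $v_{j,d}$ of $u_j$ as in \eqref{vd}. Our estimates of the residuals used only that the differential equation holds near $K$ and that the boundary condition holds on $\partial\sX$. They therefore apply unchanged to $Lv_{j,d}-jv_{j-1,d}$ and $v_{j,d}-g_j$.

Take $w$ from the proof of Lemma~\ref{basic}, and put $w_j:=\lambda^jw$ with $\lambda>1+k\|w\|_K$. Then $Lw_j-jw_{j-1}>1$ and $w_j>1$ on $K$, and Putinar's theorem certifies these inequalities in a fixed degree. If $\eta$ exceeds the certified bounds of all residuals, then $v_{j,d}-\eta w_j$ and $v_{j,d}+\eta w_j$ are feasible for the two problems, as in Lemma~\ref{basic}. The gap is thus at most $2\eta\lambda^k\|w\|_K$, which gives the upper bounds.
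$\Box$

\section{Examples}\label{sec:ex}

\subsection{Scalar example}

Let $d\X=\X dt+\sigma dW_1+\X dW_2$ on $(-1,1)$, with $\sigma>0$, $g(z)=z$ and boundary equation $1-z^2=0$. Condition (B) holds, and $v^*(z)=\arctan(z/\sigma)/\arctan(1/\sigma)$. The ellipses $\Omega_R$ reach the singularities $\pm i\sigma$ when $(R-R^{-1})/2=\sigma$. Hence
\[
\limsup_{r\to\infty}e_r^{1/r}=\sqrt{1+\sigma^2}-\sigma.
\]
Every ratio in $(0,1)$ therefore occurs, on a fixed domain and with affine coefficients.

\subsection{Multivariate example}

The multivariate test case of \cite{hjv21} is Brownian motion in $\sX=\{\sum_lz_l^4<1\}$ with $g(z)=\sum_lz_l^2$. The complex hypersurface $\sum_lz_l^4=1$ is nonsingular, so (B) holds in every dimension. For $n=2$ we show that, for every initial law,
\begin{equation}\label{quartic}
\rho^*=2^{3/4},\qquad e_r=2^{-3r/4+o(r)}.
\end{equation}
The singularities of this Dirichlet problem were studied by Ebenfelt \cite{e92}. We derive what we need directly.

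{\it Continuation in the plane.} Identify $z\in\R^2$ with $\zeta=z_1+iz_2$ and put $s=\zeta^2$. Then $g=|s|$, and $\sX$ is the preimage of the ellipse $\mathscr E:=\{(\mathrm{Re}\,s)^2+\frac12(\mathrm{Im}\,s)^2<1\}$. Thus $v^*=\mathrm{Re}\,G(\zeta^2)$, where $G$ is holomorphic near $\overline{\mathscr E}$ and $\mathrm{Re}\,G=|s|$ on $\partial\mathscr E$. By symmetry, $G$ is even and can be taken real on the real axis.

Let $J(\omega):=(\omega-\omega^{-1})/2$ and $\beta:=1+\sqrt2$. The map $J$ is conformal on $|\omega|>1$ and sends the circle $|\omega|=\beta$ onto $\partial\mathscr E$. On this circle $\bar\omega=\beta^2/\omega$, so the boundary condition reads
\[
G(J(\omega))=\beta\sqrt{1-\omega^{-2}}\,\sqrt{1-\omega^2/\beta^4}-G(J(\beta^2/\omega)),
\]
with principal square roots. For $\beta<|\omega|<\beta^3$ we have $J(\beta^2/\omega)\in\mathscr E$. Also $J(\beta^2)=\sqrt8$ and $J(\beta^3)=7$. The formula therefore continues $G$ to the disc $|s|<7$ slit along the real points with $|s|\ge\sqrt8$.

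Near $s=\sqrt8$ it gives $G=G_1+\sqrt{1-s^2/8}\,G_2$, with $G_1,G_2$ holomorphic and $G_2(\sqrt8)\ne0$. Write $F(\zeta):=G(\zeta^2)=\sum_jc_j\zeta^{4j}$. Darboux's theorem on coefficient asymptotics gives $c_j\sim c\,j^{-3/2}8^{-j}$ with $c\ne0$.

{\it Lower bound on $D_r$.} The unit circle lies in $K$, and on it $v^*=\sum_jc_j\cos4jt$. Polynomials in $P_r$ have no Fourier mode above $r$ on this circle. So $D_r(v^*)\ge|c_j|/2$ whenever $4j>r$, which gives $D_r(v^*)\ge2^{-3r/4+o(r)}$ and $\rho^*\le R:=2^{3/4}$.

{\it Extension to $\Omega_R$.} If $\zeta\in R\sX$ then $|\zeta^2|<4$. If moreover $\zeta^2$ is real, then $\zeta$ lies on an axis and $|\zeta^2|<\sqrt8$. So $F$ is holomorphic on $R\sX$.

Let $z=x+iy\in\Omega_R$ with $x,y\in\R^2$. Every real linear form $\ell$ with $\|\ell\|_K\le1$ satisfies $\Phi_{[-1,1]}(\ell(z))\le\Phi_K(z)<R$. As $K$ is the unit ball of the norm $\|\cdot\|_4$, this gives $\|x\|_4<(R+R^{-1})/2$ and $\|y\|_4<(R-R^{-1})/2$. By the triangle inequality, $z_1\pm iz_2\in R\sX$. Hence $\frac12(F(z_1+iz_2)+F(z_1-iz_2))$ extends $v^*$ to $\Omega_R$.

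We conclude that $\rho^*=2^{3/4}$ and $D_r(v^*)=2^{-3r/4+o(r)}$. Theorem~\ref{exact} and \eqref{lower} now give \eqref{quartic}.

\section{Conclusion}\label{sec:conclusion}

For polynomial elliptic diffusions in smooth basic semialgebraic domains, the moment-SOS bounds on exit functionals and on exit time moments reach accuracy $\epsilon$ at degree $O(\log(1/\epsilon))$ under condition (A). For a fixed problem, the semidefinite programs then have size polynomial in $\log(1/\epsilon)$. Under the generic condition (B), the ratio is determined by the complex singularities of the value function alone.

The prefactors come from compactness arguments and are not explicit. We do not know whether (A) can be omitted from Theorem~\ref{geo}, or whether singular points in $\Gamma_i(R)$ can make the ratio worse than $1/\rho^*$. Sharp rates for domains with corners and for degenerate diffusions are also left open.

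\end{document}
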